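\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\fm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\begin{document}

\title[Graph Laplace operators from one test function]
{Identifiability of graph Laplace operators from a single test function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At a fixed bandwidth, the unnormalized graph Laplace operator $L$ of a closed
$d$-dimensional manifold is known to determine the Riemannian metric and the
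sampling density. We ask to how many functions $L$ has to be applied, and show
that one can be enough. Let $f$ be a sample of a Mat\'ern Gaussian field, drawn
without reference to the unknowns. For Gaussian weights in the geodesic
distance, almost surely the single function $Lf$ separates all pairs consisting
of a real-analytic metric and a smooth positive density. If $d\ge2$, it also
identifies a generic smooth metric, with any smooth positive density, among all
smooth pairs. Consistent estimation from one empirical function follows. The
information is carried by the cut locus. With ambient distances in $\RR^D$,
$D\ge2d+1$, the kernel is smooth, and no choice of $D-2$ test functions
determines the operator.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Joint recovery from one test function}

Let $M$ be a closed connected manifold of dimension $d$, with a Riemannian
metric $g$ and a probability density $p$ relative to its volume $\mu_g$. For a
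known profile $k$ and bandwidth $t>0$, the intrinsic graph Laplace operator is
\begin{equation}\label{eq:L}
(L_{g,p}f)(x)=\frac1{t^{d/2+1}}\int_M k\Bigl(\frac{d_g(x,y)^2}{t}\Bigr)
\bigl(f(x)-f(y)\bigr)\,p(y)\,d\mu_g(y).
\end{equation}
Pal \cite{Pal1,Pal2} proved that $L_{g,p}$ determines $(g,p)$. His proof reads
off the kernel by letting $f$ range over $C(M)$, and the estimator in
\cite{Pal2} compares operators on a countable dense family of test functions.
How many test functions are really needed?

Finitely many test functions cannot recover a general kernel. Even for kernels
of the form \eqref{eq:L}, a count of unknown functions suggests that at least
$d(d+1)/2+1$ are necessary. Nevertheless, we show that one suffices for all
analytic metrics and for generic smooth metrics. This is special to geodesic
distances. For the extrinsic operators of \cite{Pal2}, the number required
grows with the ambient dimension.

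\subsection{Related work}

The closest results are those of \cite{Pal1,Pal2}. They allow $C^2$ metrics and
continuous profiles, but use the entire operator. Other results recover a
manifold from part of its distance function, such as distance differences to an
open set \cite{LS,Iv} or noisy pairwise distances \cite{FILN}. Those data are
indexed by at least two points, whereas ours are one function of one point.

Single-measurement theorems are known for several other problems. Helin, Lassas
and Oksanen \cite{HLO} recover a metric from one wave driven by white noise and
observed for all time. Ghosh, R\"uland, Salo and Uhlmann \cite{GRSU} recover a
potential in the fractional Calder\'on problem by unique continuation. Anderes
and Chatterjee \cite{AC} recover a deformation of the plane from the local
roughness of one deformed Gaussian field. From \cite{HLO,AC} we take the idea
that one random function can stand in for many inputs. In our problem, however,
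there is no time variable, and the kernel is smooth near the diagonal.

Alberti, Poletti, Sanna and Santacesaria \cite{APSS} obtain uniqueness from
finitely many random measurements for finite-dimensional analytic models, and
\cite{Single} studies abstract inverse problems with a single random
measurement. Our theorems cannot follow from injectivity of the full forward
map alone, because the extrinsic forward map is also injective and
Theorem~\ref{thm:ext} shows that one input fails for it.

Three of our tools have known sources. Combining covering numbers with
small-ball estimates is standard for random embeddings \cite{HK}, and covering
arguments are used in learning matrices from matrix--vector products
\cite{Amsel}. The count of lowest-order terms in Lemma~\ref{lem:jets} follows
the classical way of bounding the rank of a web \cite{PP}. Perturbing a metric
to put its cut locus in general position goes back to Buchner \cite{Bu}.

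\subsection{Our method}

The proof has a probabilistic part and a geometric part. The test function has
finite smoothness, while the parameters are infinitely smooth and so have small
metric entropy. We deduce that two operators can agree on the test function
only if the difference of their kernels is approximable, to within $O(n^{-b})$
for every $b$, by sums of $n$ products $a(x)a'(y)$.

This would say nothing about smooth kernels. But on a closed manifold the
distance function is singular along the cut locus, and the singularity in $x$
moves with $y$. Such a singularity cannot be approximated so well, so the
singularities of the two kernels must cancel.

It remains to show that these singularities determine the metric. For analytic
metrics, cancellation lets us continue the eikonal equation of the second
metric along whole geodesic rays of the first, and Poincar\'e recurrence then
forces the kernels to agree. For smooth metrics, cancellation is an identity
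among four solutions of eikonal equations. We show that, generically, it forces
minimizing geodesics of the two metrics to reach the cut locus along the same
lines.

\subsection{Main theorems}

Throughout, $t>0$ is fixed and $k:[0,\infty)\to(0,\infty)$ is smooth with
$k'<0$ on $[0,\infty)$. We call $k$ analytic if it is real analytic on a
neighborhood of $[0,\infty)$, as are $e^{-r}$ and $(1+r)^{-1}$. Let $\Theta$ be
the set of pairs $(g,p)$ with $g$ a smooth metric on $M$ and $p$ a smooth
positive probability density relative to $\mu_g$. The phrase ``almost every
$f$'' refers to the Gaussian measure of Definition~\ref{def:f}, which can be
chosen so that $f$ has any prescribed finite number of derivatives. The
exceptional null set does not depend on the pairs being compared.

\begin{theorem}[\textbf{One test function identifies an analytic metric and the
density}]\label{thm:an}
Let $M$ be a closed connected real-analytic manifold of dimension $d\ge1$, and
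let $k$ be analytic. For almost every $f$, the following hold for all
$(g_1,p_1),(g_2,p_2)\in\Theta$ with $g_1,g_2$ analytic.
\begin{enumerate}
\item[(i)] If $L_{g_1,p_1}f=L_{g_2,p_2}f$ on $M$, then $g_1=g_2$ and $p_1=p_2$.
\item[(ii)] If $p_1,p_2$ are also analytic, equality on any nonempty open
subset of $M$ gives the same conclusion.
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{One test function identifies a generic smooth metric
and the density}]\label{thm:gen}
Let $M$ be a closed connected smooth manifold of dimension $d\ge2$. There is a
residual set $\mathcal G$ of smooth metrics, in the $C^\infty$ topology, such
that for almost every $f$ the following holds. If
$(g_1,p_1),(g_2,p_2)\in\Theta$, $g_1\in\mathcal G$ and
$L_{g_1,p_1}f=L_{g_2,p_2}f$ on $M$, then $g_1=g_2$ and $p_1=p_2$.
\end{theorem}

No genericity is required of $g_2$ or of either density.

\begin{theorem}[\textbf{The extrinsic operator is not determined by $D-2$ test
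functions}]\label{thm:ext}
Let $M$ be a closed connected smooth manifold of dimension $d\ge1$, with a
smooth positive probability measure $m$. Let $D\ge2d+1$ and
$f_1,\dots,f_{D-2}\in C(M)$. There is a nonempty open set of smooth embeddings
$\iota:M\to\RR^D$, each of which is a $C^\infty$ limit of smooth embeddings
$\iota'$ that are not rigid motions of $\iota$ and satisfy
\[
L^{\rm ext}_{\iota',m}f_j=L^{\rm ext}_{\iota,m}f_j\qquad(j=1,\dots,D-2).
\]
If $M$, $k$ and $\iota$ are analytic, the $\iota'$ can be taken analytic.
\end{theorem}

The two operators in Theorem~\ref{thm:ext} are different, by \cite{Pal2}. We do
not know whether Theorem~\ref{thm:gen} holds for every smooth metric, and we
prove no stability estimate.

Section~\ref{sec:prelim} fixes the definitions and states two propositions that
reduce the problem to geometry; they are proved in Appendix~\ref{app:prelim}.
Section~\ref{sec:pop} states the two geometric rigidity theorems, proved in
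Appendices~\ref{app:an} and~\ref{app:gen}. Section~\ref{sec:emp} gives the
statistical consequence. Appendix~\ref{app:main} proves it and the three main
theorems.

\section{Preliminaries}\label{sec:prelim}

Put $\kappa(s)=k(s^2/t)$, so that $\kappa'(s)<0$ for $s>0$. For
$\theta=(g,p)\in\Theta$ write $L_\theta=L_{g,p}$ and
\[
m=p\,\mu_g,\qquad K_g(x,y)=\kappa(d_g(x,y)),\qquad
\deg_\theta(x)=\int_MK_g(x,y)\,dm(y).
\]
The extrinsic operator $L^{\rm ext}_{\iota,m}$ is given by \eqref{eq:L} with
$\|\iota(x)-\iota(y)\|$ in place of $d_g(x,y)$ and $m$ in place of $p\,\mu_g$.

\begin{definition}[\textbf{Random test function}]\label{def:f}
Fix any smooth reference metric $g_*$, with volume $\mu$ and Laplacian
$\Delta\ge0$, and an integer $\beta>d/2$. Let $(e_j)$ be an orthonormal
eigenbasis of $\Delta$ in $L^2(\mu)$, and let $\zeta_j$ be independent standard
normal variables. Set
\[
G=(1+\Delta)^{-\beta},\qquad f=\sum_j\zeta_j\,Ge_j .
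\]
By Weyl's law and Sobolev embedding, $f\in C^l(M)$ almost surely for every
integer $0\le l<2\beta-d$.
\end{definition}

\begin{definition}[\textbf{Rapidly separable kernel}]
A function on a product $X\times Y$ has \emph{rank less than $n$} if it is a sum
of fewer than $n$ products $a(x)a'(y)$. A function $\sigma$ is \emph{rapidly
separable} if its uniform distance to the functions of rank less than $n$ is
$O(n^{-b})$ for every $b$.
\end{definition}

This property is preserved by substitutions $x=x(u)$, $y=y(v)$, by exchanging
the variables, and by multiplication by a bounded function of one variable.

\begin{definition}[\textbf{Puiseux type}]
Let $\omega$ be a smooth function with $d\omega\ne0$. A function $\sigma$ has
\emph{Puiseux type} along $\{\omega=0\}$ if there are an integer $q\ge1$ and
smooth functions $F_\pm$ such that $\sigma(z)=F_\pm(z,|\omega(z)|^{1/q})$
wherever $\pm\omega(z)\ge0$.
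\end{definition}

Fix a countable base $\mathcal U$ of nonempty open subsets of $M$, with
$M\in\mathcal U$.

\begin{proposition}[\textbf{What one test function determines}]\label{prop:probe}
For almost every $f$, the following holds for all $U\in\mathcal U$ and
$\theta_1,\theta_2\in\Theta$. If $L_{\theta_1}f=L_{\theta_2}f$ on $U$, then
$\deg_{\theta_1}=\deg_{\theta_2}$ on $U$, and
\[
\sigma(x,y)=K_{g_1}(x,y)-c(y)K_{g_2}(x,y),\qquad c=dm_2/dm_1,
\]
is rapidly separable on $U'\times M$ for every compact $U'\subset U$.
\end{proposition}

\begin{proposition}[\textbf{Moving singularities are removable}]\label{prop:sing}
Let $\sigma$ be rapidly separable on a product of manifolds $X\times Y$. Suppose
that it has Puiseux type along $\{\omega=0\}$ near a zero of $\omega$ at which
$d_x\omega\ne0$ and $d_y\omega\ne0$. Then $\sigma$ is smooth near that point.
\end{proposition}

Let $\Cut(g)\subset M\times M$ be the set of pairs of mutual cut points. It is
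closed and symmetric, its slices are nowhere dense in $M$, and $K_g$ is smooth
off it.

\begin{definition}[\textbf{Cleave pair}]
A pair $(x,y)$ is a \emph{cleave pair} of $g$ if exactly two minimizing
geodesics join $x$ and $y$, and these points are conjugate along neither. The
set of cleave pairs is denoted by $\mathcal C(g)$.
\end{definition}

By the inverse function theorem, near a cleave pair $d_g=\min(\rho,\rho')$,
where the \emph{branches} $\rho,\rho'$ are smooth and solve the eikonal equation
in each variable. There $\Cut(g)=\mathcal C(g)=\{\rho=\rho'\}$, and
$d_x(\rho-\rho')$ and $d_y(\rho-\rho')$ are both nonzero. This description
persists for nearby metrics, and the branches depend continuously on $g$ in
$C^\infty$.

We quote two results on distance functions.

\begin{fact}[{\cite[Theorem 2.2]{AG}}]\label{fact:cut}
For a smooth metric $g$ in dimension $d\ge2$ and any $y\in M$, the set of $x$
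with $(x,y)\in\Cut(g)\setminus\mathcal C(g)$ has Hausdorff dimension at most
$d-2$.
\end{fact}

\begin{fact}[{\cite{Ta,Paw}; see also \cite[Chapter 1]{Va}}]\label{fact:sub}
The distance function of an analytic metric is subanalytic on $M\times M$.
Moreover, let $u_1,u_2$ be continuous subanalytic functions on $Z\times[0,S]$,
where $Z$ is a compact analytic manifold. Then every point of some open dense
subset of $Z$ has a neighborhood $W$ with the following property. There are an
integer $q\ge1$ and analytic functions $0<b_1<\dots<b_l<S$ on $W$ such that each
$u_i$ is analytic on $W\times(0,S)$ off the graphs of the $b_j$, and each
function $u_i(v,b_j(v)\pm\eps^q)$, for small $\eps\ge0$, extends analytically
to a neighborhood of $W\times\{0\}$.
\end{fact}

The second assertion is analytic cell decomposition together with the Puiseux
theorem with parameters.

\section{Population-level identifiability from the cut locus}\label{sec:pop}

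The next two results are deterministic. They say that a geodesic kernel still
determines the metric when it is known only up to a rapidly separable error.

\begin{theorem}[\textbf{Rigidity for analytic metrics}]\label{thm:rigan}
Let $M,k,g_1,g_2$ be analytic, and let $U\subset M$ be open and nonempty. Let
$c(x,y)>0$ be either a smooth function of $y\in M$ alone or an analytic function
of $x\in M$ alone. If $K_{g_1}-cK_{g_2}$ is rapidly separable on $M\times U$,
then $g_1=g_2$, and $c=1$ on $M\times U$.
\end{theorem}

\begin{theorem}[\textbf{Rigidity for generic smooth metrics}]\label{thm:riggen}
Let $d\ge2$. There is a residual set $\mathcal G$ of smooth metrics with the
following property. Let $g_1\in\mathcal G$, let $g_2$ be any smooth metric, and
let $c$ be a smooth positive function on $M$. If
$K_{g_1}(x,y)-c(y)K_{g_2}(x,y)$ is rapidly separable on $M\times M$, then $c$ is
constant and $g_2$ is a constant multiple of $g_1$.
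\end{theorem}

\section{Empirical convergence and consistent recovery}\label{sec:emp}

Let $\theta_0=(g_0,p_0)\in\Theta$, and let $X_1,X_2,\dots$ be independent with
law $p_0\mu_{g_0}$. The only statistic we use is the function
\[
(L_nf)(x)=\frac1{n\,t^{d/2+1}}\sum_{j=1}^nK_{g_0}(x,X_j)\bigl(f(x)-f(X_j)\bigr).
\]
As in \cite{Pal2}, it must be available at arbitrary points $x\in M$.

\begin{corollary}[\textbf{Consistent recovery from one empirical
function}]\label{cor:cons}
Let $\Theta_0\subset\Theta$ contain $\theta_0$ and be compact in the
$C^2\times C^0$ topology. Assume either that $M$, $k$ and all metrics in
$\Theta_0$ are analytic, or that $d\ge2$ and $g_0\in\mathcal G$. Fix an $f$ for
which Theorem~\ref{thm:an} or Theorem~\ref{thm:gen}, respectively, holds. If
estimators $\hat\theta_n\in\Theta_0$ satisfy
\[
\|L_nf-L_{\hat\theta_n}f\|_{L^2(\mu)}\le
\inf_{\theta\in\Theta_0}\|L_nf-L_\theta f\|_{L^2(\mu)}+\eps_n
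\]
with $\eps_n\to0$ almost surely, then $\hat\theta_n\to\theta_0$ in
$C^2\times C^0$ almost surely.
\end{corollary}

\appendix

\section{Proofs of preliminary propositions}\label{app:prelim}

In all proofs we omit the constant factor $t^{-d/2-1}$.

\begin{proof}[Proof of Proposition~\ref{prop:probe}]
Write $\|\cdot\|$ for the norm of $L^2(\mu)$ and for the operator norm on it.
Write $s_n(A)$ for the $n$th singular value of a compact operator $A$.

\step{Step 1: decay of singular values.}
Fix $U\in\mathcal U$ and integers $b,B\ge1$, and put $l=2(b+1)d$. Consider the
pairs in $\Theta$ for which $B^{-1}g_*\le g\le Bg_*$ and both $g$ and $dm/d\mu$
have $C^l$ norm at most $B$. Comparing lengths of curves gives
$\|d_g-d_{g'}\|_\infty\le C\|g-g'\|_\infty$ on this class. So $L_\theta$ is
Lipschitz in operator norm with respect to the uniform norms of $g$ and
$dm/d\mu$. Let $\mathcal R$ be the set of operators
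$R=\mathbf 1_U(L_{\theta_1}-L_{\theta_2})$ with both pairs in the class. By the
entropy bound for bounded subsets of $C^l$ \cite{KT}, $\mathcal R$ is covered by
at most $\exp(C\eps^{-d/l})$ sets of diameter $\eps$.

Let $\mathcal R_n=\{R\in\mathcal R:s_n(RG)\ge n^{-b}\}$. Choose an
$n^{-b-1}$-net $\mathcal N_n\subset\mathcal R_n$ with at most $\exp(C\sqrt n)$
elements. For fixed $R$, the variable $\|Rf\|^2$ has the law of
$\sum_js_j(RG)^2\zeta_j^2$. Hence, for $R\in\mathcal N_n$,
\[
\mathbb P(\|Rf\|\le n^{-b})\le\mathbb P(\zeta_1^2+\dots+\zeta_n^2\le1)\le0.7^n .
\]
By a union bound and the Borel--Cantelli lemma, almost surely, for all large $n$
and all $R\in\mathcal R_n$,
\[
\|Rf\|\ge n^{-b}-n^{-b-1}\|f\|>0 .
\]
Intersect these events over $U,b,B$. For each $b$, any two smooth pairs lie in
the class for some $B$. So on the resulting event, for all
$U,\theta_1,\theta_2$,
\begin{equation}\label{eq:decay}
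Rf=0\quad\Longrightarrow\quad s_n(RG)=O(n^{-b})\ \text{ for every }b .
\end{equation}

\step{Step 2: the degree functions agree.}
Assume $Rf=0$. We have $R=\mathbf 1_U(a-T)$, where
$a=\deg_{\theta_1}-\deg_{\theta_2}$ and
$T\psi=\int\sigma(\cdot,y)\psi(y)\,dm_1(y)$. Suppose that $|a|\ge2\eta>0$ on a
coordinate ball in $U$. Since $T$ is compact, $\|T\psi\|\le\eta\|\psi\|$ on a
subspace of some finite codimension $n_0$. Place $n+n_0$ disjoint copies of a
bump function, scaled to radius comparable to $n^{-1/d}$, in the ball. As
$G^{-1}$ is a differential operator of order $2\beta$, we have
$\|G^{-1}\psi\|\le Cn^{2\beta/d}\|\psi\|$ on their span. On an $n$-dimensional
subspace of the span we also have $\|R\psi\|\ge\eta\|\psi\|$. Thus
$s_n(RG)\ge C^{-1}\eta\,n^{-2\beta/d}$, contradicting \eqref{eq:decay}. So $a=0$
on $U$.

\step{Step 3: uniform approximation.}
Let $\chi_x$ be a smooth probability density for $\mu$, supported within
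distance $\eps$ of $x$, with $\|\chi_x\|\le C\eps^{-d/2}$ and
$\|G^{-1}\chi_x\|\le C\eps^{-d/2-2\beta}$. Put $\varrho=dm_1/d\mu$. The kernel
$\sigma(x,y)\varrho(y)$ is Lipschitz. So for $x\in U'$ and small $\eps$ it
equals $-\langle R\chi_y,\chi_x\rangle+O(\eps)$. Choose an operator $A$ of rank
less than $n$ with $\|RG-A\|=s_n(RG)$. The function
$-\langle AG^{-1}\chi_y,\chi_x\rangle/\varrho(y)$ has rank less than $n$, and
differs from $\sigma$ by $O(\eps+s_n(RG)\eps^{-d-2\beta})$. Take $\eps=n^{-b}$
and use \eqref{eq:decay}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sing}]
\step{Step 1: reduction to homogeneous terms.}
Choose coordinates $x=(x',u)$ in which $\partial_u\omega>0$. Locally the
hypersurface is a graph $u=b(x',y)$ with $d_yb\ne0$. Put $z=u-b(x',y)$. Since
$\omega/z$ is smooth and positive, $\sigma=F_\pm(x',y,|z|^{1/q})$ for
$\pm z\ge0$, with new smooth functions $F_\pm$. Let $c_j^\pm(x',y)$ be their
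Taylor coefficients at $0$ in the last variable, and put
\[
h_j(z)=c_j^\pm(x',y)\,|z|^{j/q}\qquad(\pm z\ge0).
\]
It suffices to show that every $h_j$ is a polynomial in $z$, for every $(x',y)$.
Indeed, for each integer $l$ Taylor's formula then writes $\sigma$ as a smooth
function plus a remainder $|z|^lE_\pm(x',y,|z|^{1/q})$ with $E_\pm$ smooth, and
this remainder is $C^{l-1}$.

Otherwise, let $j$ be the least index for which $h_j$ is not a polynomial at
some $(x',y)$. Then $j\ge1$, since $c_0^+=c_0^-$. Fix such a point, let $h=h_j$
there, and put $\alpha=j/q$. Translate $u$ so that $b(x',y)=0$, and choose a
smooth curve $y(v)$ with $y(0)=y$ and $b(x',y(v))=v$. The function
$S(u,v)=\sigma((x',u),y(v))$ is rapidly separable near the origin, and
\begin{equation}\label{eq:exp}
S(u,v)=P_v(u)+h(u-v)+O\bigl((|u|+|v|)^{\alpha+1/q}\bigr),
\end{equation}
where each $P_v$ is a polynomial of degree less than $\alpha$.

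\step{Step 2: a diagonally dominant matrix.}
Fix an integer $N>\alpha+1$ and put $H(z)=\sum_{l=0}^N(-1)^l\binom Nlh(z+l)$.
Then $H(z)=O(|z|^{\alpha-N})$ at infinity. If $H$ vanished identically, then by
homogeneity all $N$th differences of $h$ would vanish, and $h$ would be a
polynomial. So we can choose $z_0$ with $H(z_0)\ne0$, and then $A>0$ so large
that
\[
\sum_{i\in\mathbb Z\setminus\{0\}}|H(z_0+Ai)|\le\tfrac12|H(z_0)|.
\]
For large $n$ let $\delta=n^{-q(\alpha+3)}$, and form the matrix
\[
B_{ii'}=\delta^{-\alpha}\sum_{l=0}^N(-1)^l\binom Nl
S\bigl(\delta(z_0+Ai+l),\,\delta Ai'\bigr),\qquad1\le i,i'\le n .
\]
The sum annihilates $P_v$, so \eqref{eq:exp} gives
$B_{ii'}=H(z_0+A(i-i'))+O(n^{-2})$. Since $\delta^{-\alpha}$ is a fixed power of
$n$, this remains true when $S$ is replaced by a suitable function of rank less
than $n$. The resulting $n\times n$ matrix has rank less than $n$, yet for large
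$n$ it is strictly diagonally dominant. This is a contradiction.
\end{proof}

\section{Proof of identifiability for analytic metrics}\label{app:an}

\begin{proof}[Proof of Theorem~\ref{thm:rigan}]
Write $K_i=K_{g_i}$, $\sigma=K_1-cK_2$ and $k_\infty=\lim_{r\to\infty}k(r)$.
The unit tangent bundle $SM$, the geodesics $\gamma_v$, the geodesic flow
$\phi_s$ and the exponential map all refer to $g_1$. Let $SU$ be the part of $SM$
over $U$, and put
\[
E(v,s)=(\gamma_v(s),\gamma_v(0)),\qquad\tilde\sigma=\sigma\circ E .
\]
The map $E$ is analytic. For $s>0$ it is a local diffeomorphism at $(v,s)$
unless $\gamma_v(s)$ is conjugate to $\gamma_v(0)$ along $\gamma_v$.

\step{Step 1: singularities cancel along generic geodesics.}
Fix $S>0$ and apply Fact~\ref{fact:sub} to the subanalytic functions
$K_i\circ E$ on $SM\times[0,S]$. Let $W\subset SU$ be one of the resulting
neighborhoods, and let $b$ be one of the $b_j$. Near the graph of $b$,
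\begin{equation}\label{eq:pui}
\tilde\sigma(v,b(v)\pm\eps^q)=F_\pm(v,\eps)\qquad(\eps\ge0).
\end{equation}
By the hypothesis on $c$, the $F_\pm$ are smooth, and they are analytic when $v$
is restricted to one fiber $S_yM$.

Call $v\in W$ \emph{bad} if $\tilde\sigma(v,\cdot)$ is not smooth at $b(v)$. This
happens exactly when the Taylor series of $F_\pm(v,\cdot)$ are not of the form
$P(\pm\eps^q)$ for one power series $P$. So the bad set is open. We show that it
is empty.

Let $v$ be bad. For $a$ near $0$, the function
\[
(u,a)\longmapsto\sigma(\gamma_v(u),\gamma_v(a))=\tilde\sigma(\phi_av,u-a)
\]
is rapidly separable, and has Puiseux type along $u-a-b(\phi_av)=0$. It is not
smooth at $(b(v),0)$. By Proposition~\ref{prop:sing}, the derivative of
$a+b(\phi_av)$ vanishes at $a=0$. This holds at every bad vector, so
$b(\phi_av)=b(v)-a$ for small $a$. Thus the endpoint
$\gamma_{\phi_av}(b(\phi_av))=\gamma_v(b(v))$ does not move with $a$. Its
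conjugate points along $\gamma_v$ are isolated. Replacing $v$ by some
$\phi_av$, we may therefore assume that $E$ is a diffeomorphism near $(v,b(v))$.

Using this local inverse, put $\omega=(s-b)\circ E^{-1}$, and let $\Sigma$ be a
small piece of the hypersurface $\{\omega=0\}\subset M\times U$, all of whose
points come from bad vectors. Then $\sigma$ has Puiseux type along $\Sigma$ and
is smooth near no point of it. Varying $s$ alone shows that $d_x\omega\ne0$. By
Proposition~\ref{prop:sing}, $d_y\omega=0$ everywhere on $\Sigma$. Hence $\Sigma$
contains an open piece of a slice $\{x\}\times M$. But
$\Sigma\subset\Cut(g_1)\cup\Cut(g_2)$, whose slices are nowhere dense. So there
are no bad vectors.

It follows that, for $v$ in a fixed fiber, the two series in \eqref{eq:pui}
combine into one convergent power series in $s-b(v)$. Let $S$ run through the
positive integers. We obtain a residual set of $v\in SU$ such that, with
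$y=\gamma_v(0)$, the function $\xi\mapsto\sigma(\exp_y\xi,y)$ is analytic near
the entire ray $[0,\infty)v\subset T_yM$. Analyticity at $\xi=0$ holds because
$K_1,K_2$ are analytic near the diagonal.

\step{Step 2: continuation of the eikonal equation.}
Fix such a $v$, and near the ray define the analytic function
\[
u(\xi)=\frac{k(|\xi|_{g_1}^2/t)-\sigma(\exp_y\xi,y)}{c(\exp_y\xi,y)} .
\]
Near $0$ it equals $K_2(\exp_y\xi,y)$. We claim that $u(sv)>k_\infty$ for all
$s\ge0$.

Extend $k$ slightly to the left of $0$, so that it has an analytic inverse on an
open interval $I=(k_\infty,k_*)$ with $k_*>k(0)$. Let $[0,s_*)$ be the maximal
interval on which $u(sv)\in I$. On a connected neighborhood of $[0,s_*)v$, the
function $Q=t\,k^{-1}(u)$ is analytic. Let $A(\xi)$ be the matrix of
$\exp_y^*g_2$ in linear coordinates on $T_yM$. Near $0$ we have
$Q=d_{g_2}(\exp_y\xi,y)^2$, and hence
\[
dQ\,\operatorname{adj}(A)\,dQ^{\mathsf T}=4Q\det A .
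\]
By analyticity this holds throughout the neighborhood. Except at the isolated
conjugate times, $A(sv)$ is positive definite. So $Q(sv)\ge0$ and, by the
Cauchy--Schwarz inequality,
\[
\Bigl|\frac d{ds}Q(sv)\Bigr|^2\le4Q(sv)\,|\dot\gamma_v(s)|_{g_2}^2\le4C^2Q(sv),
\]
where $g_2\le C^2g_1$. By continuity these inequalities hold for all $s<s_*$.
Thus $0\le Q(sv)\le C^2s^2$. If $s_*$ were finite, $u(sv)$ would stay in the
compact subset $[\kappa(Cs_*),k(0)]$ of $I$, contrary to maximality. So
$s_*=\infty$, which proves the claim.

\step{Step 3: recurrence.}
The claim says that
\[
(\sigma+k_\infty c)(\gamma_v(s),y)\le\kappa(s)\qquad(s\ge0).
\]
By Poincar\'e's theorem the forward recurrent vectors form a dense $G_\delta$
subset of $SM$. So for a dense set of $v\in SU$ we also have $\phi_{s_j}v\to v$
for some $s_j\to\infty$. Apply the inequality at $s+s_j$ and let $j\to\infty$.
This gives $(\sigma+k_\infty c)(E(v,s))\le k_\infty$. By continuity the same
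holds for all $v\in SU$ and $s\ge0$, that is,
\[
K_1-k_\infty\le c\,(K_2-k_\infty)\qquad\text{on }M\times U.
\]
The kernel $K_2-c^{-1}K_1=-\sigma/c$ satisfies the hypotheses with the metrics
exchanged, so equality holds. On the diagonal this gives $c(y,y)=1$ for
$y\in U$. Under either hypothesis on $c$, it follows that $c=1$ on $M\times U$.
Then $d_{g_1}=d_{g_2}$ on $U\times U$. So $g_1=g_2$ on $U$, and on $M$ by
analyticity.
\end{proof}

\section{Proof of identifiability for generic smooth metrics}\label{app:gen}

In this appendix $d\ge2$.

\subsection{Jets of eikonal solutions}

\begin{lemma}[\textbf{Sard's theorem on a zero set}]\label{lem:sard}
Let $F:X\to\RR^a$ and $\pi:X\to Y$ be smooth maps of finite-dimensional
manifolds. Let $Z$ be the set of zeros of $F$ at which $d\pi(\ker dF)\ne TY$.
Then $\pi(Z)$ is meagre.
\end{lemma}

\begin{proof}
The subset $Z_l\subset Z$ where $dF$ has rank $l$ is locally closed, hence
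$\sigma$-compact. Near any of its points, $l$ components of $F$ cut out a
submanifold $X'$ that contains the nearby points of $Z_l$ and has tangent space
$\ker dF$ at each of them. These points are critical for $\pi|_{X'}$. By Sard's
theorem, $\pi(Z_l)$ is a countable union of compact null sets.
\end{proof}

Put $r=5(d-1)$. Let $J$ be the algebra of $r$-jets of functions at $0\in\RR^d$,
with maximal ideal $\fm$. Let $\mathcal M$ be the manifold of $r$-jets of metrics
at $0$, and set $N=\dim\mathcal M+1$. For $g\in\mathcal M$ define
\begin{align*}
\mathcal E(g)&=\{\rho\in J:\ \rho(0)>0,\ |d\rho|_g^2\equiv1\bmod\fm^r\},\\
\mathcal P(g)&=\{(\rho,\rho')\in\mathcal E(g)^2:\ \rho(0)=\rho'(0),\
d\rho(0)\ne d\rho'(0)\}.
\end{align*}
Given a hyperplane transverse to $\nabla\rho(0)$, the eikonal equation determines
the transverse derivatives of $\rho$ recursively. So, locally and smoothly in
$g$, the set $\mathcal E(g)$ is parametrized by the $r$-jet of the restriction to
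that hyperplane. It is a manifold of dimension $\binom{r+d-1}{d-1}$, and
\[
Y=\{(g,P_1,\dots,P_N):\ g\in\mathcal M,\ P_i\in\mathcal P(g)\}
\]
is a manifold too. Put $\Psi(\rho,\rho')=\kappa(\rho)-\kappa(\rho')\in J$. A pair
in $\mathcal P(g)$ has \emph{type I} if its two gradients at $0$ are linearly
independent, and \emph{type II} if it has the form $(\tau,2\tau(0)-\tau)$. Each
type forms a submanifold of $\mathcal P(g)$.

\begin{lemma}[\textbf{The jump determines the incoming lines}]\label{lem:jets}
There is a meagre set $\mathcal B\subset Y$ such that every
$(g,P_1,\dots,P_N)\in Y\setminus\mathcal B$ has the following properties, where
$v_i,v_i'$ are the $g$-gradients at $0$ of the two members of $P_i$.
\begin{enumerate}
\item[(a)] The tensors $v_i\otimes v_i-v_i'\otimes v_i'$ span the $g(0)$-traceless
symmetric tensors, and the vectors $v_i-v_i'$ are not all parallel.
\item[(b)] Let $\tilde g\in\mathcal M$ and $c_i>0$, and let each
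$\tilde P_i\in\mathcal P(\tilde g)$ have type I or II, with $\tilde g$-gradients
$w_i,w_i'$ at $0$. If $\Psi(P_i)=c_i\Psi(\tilde P_i)$ for all $i$, then
$\{\RR v_i,\RR v_i'\}=\{\RR w_i,\RR w_i'\}$ for at least one $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{Step 1: choice of $\mathcal B$.}
The unit vectors $v_i,v_i'$ can be varied freely, and $N\ge d(d+1)/2$. So on an
open dense subset of $Y$, (a) holds and every $P_i$ has type I. Include its
complement in $\mathcal B$. For each of the $2^N$ choices of types, let $X$ be the
manifold of all tuples $(g,(P_i);\tilde g,(\tilde P_i),(c_i))$ in which the
$\tilde P_i$ have those types. Let $\pi:X\to Y$ be the projection, and let
$F=(\Psi(P_i)-c_i\Psi(\tilde P_i))_i$. Include in $\mathcal B$ the meagre sets
given by Lemma~\ref{lem:sard}.

\step{Step 2: an inclusion of tangent spaces.}
Consider data as in (b). Then $d\pi(\ker dF)=TY$ at the corresponding point. Let
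$V_i=d\Psi(T_{P_i}\mathcal P(g))$. Let $\tilde V_i$ be the image of the
differential of $(c,\tilde P)\mapsto c\Psi(\tilde P)$ at $(c_i,\tilde P_i)$, with
$\tilde g$ and the type held fixed. We claim that $V_i\subset\tilde V_i$ for some
$i$.

If not, choose $\dot P_i\in T_{P_i}\mathcal P(g)$ with
$d\Psi(\dot P_i)\notin\tilde V_i$ for each $i$. Regard $\dot P_i$ as a tangent
vector to $Y$ whose other components vanish, and lift it to $\ker dF$. Since
$N>\dim\mathcal M$, some nontrivial combination of the $N$ lifts, with
coefficients $a_i$, has zero $\tilde g$-component. For this combination, $dF=0$
says that $a_i\,d\Psi(\dot P_i)\in\tilde V_i$ for all $i$, a contradiction.

Fix an index with $V_i\subset\tilde V_i$ and drop it from the notation. Write
$P=(\rho,\rho')$ and $\tilde P=(\tau,\tau')$.

\step{Step 3: $\tilde P$ has type I.}
Let $\nu_j$ be the dimension of the homogeneous polynomials of degree $j$ in
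$d-1$ variables, with $\nu_j=0$ for $j<0$, and put $\nu=\nu_r\ge1$. By the choice
of $r$,
\[
\dim\mathcal E(g)=\binom{r+d-1}{d-1}=\frac{r+d-1}{d-1}\,\nu=6\nu .
\]
Put $A_\rho=\kappa'(\rho)\,T_\rho\mathcal E(g)\subset J$, and define
$A_{\rho'},A_\tau,A_{\tau'}$ likewise, the last two using $\tilde g$. Since
$\kappa'(\rho(0))\ne0$, the space $A_\rho$ has dimension $6\nu$. Also
$V=(A_\rho+A_{\rho'})\cap\fm$. The linearized eikonal equation is
$da(\nabla\rho)\equiv0\bmod\fm^r$. It shows that, for $j\le r$, the degree $j$
part of any element of $A_\rho\cap\fm^j$ is annihilated by $\partial_v$. The same
holds for the other three spaces, with $v',w,w'$ in place of $v$.

The polynomials annihilated by $\partial_v$ are the polynomials on $\RR^d/\RR v$.
On these, differentiation along any vector not parallel to $v$ maps degree $j$
onto degree $j-1$. Filtering by order of vanishing therefore gives
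\[
\dim(A_\rho\cap A_{\rho'})\le\sum_{j=0}^r(\nu_j-\nu_{j-1})=\nu .
\]
So $\dim V\ge11\nu-1$. In type II we would have
$\dim\tilde V\le6\nu+1<11\nu-1$. Hence $\tilde P$ has type I.

\step{Step 4: the lines agree.}
We have
$A_\rho\cap\fm\subset V\subset\tilde V\subset\RR\Psi(\tilde P)+A_\tau+A_{\tau'}$.
So the space
\[
\mathcal T=\{(a,b,b')\in A_\rho\times A_\tau\times A_{\tau'}:\ a=b+b'\}
\]
has dimension at least $6\nu-2$. Suppose that $v$ is parallel to neither $w$ nor
$w'$. If all members of a triple in $\mathcal T$ lie in $\fm^j$, their degree $j$
parts satisfy
\[
a_j=b_j+b_j',\qquad\partial_va_j=\partial_wb_j=\partial_{w'}b_j'=0 .
\]
Then $\partial_w\partial_{w'}a_j=0$, which confines $a_j$ to a space of dimension
$\nu_j-\nu_{j-2}$. If $a_j=0$, then $b_j=-b_j'$ is annihilated by both
$\partial_w$ and $\partial_{w'}$, and so lies in a space of dimension
$\nu_j-\nu_{j-1}$. Summing over $0\le j\le r$ gives
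\[
\dim\mathcal T\le2\nu_r+\nu_{r-1}\le3\nu<6\nu-2,
\]
a contradiction. So $v$ is parallel to $w$ or $w'$, and likewise so is $v'$. As
$v$ and $v'$ are independent, (b) follows.
\end{proof}

\subsection{Cut loci in general position}

Enlarge $\mathcal B$ to a countable union of closed nowhere dense sets
$\mathcal B_j$, each invariant under exchanging the two members of any $P_i$. Let
\[
\mathcal C_N(g)=\{(x,y_1,\dots,y_N):\ (x,y_i)\in\mathcal C(g)\text{ for all }i\}.
\]
Since $\mathcal C(g)\to M$, $(x,y)\mapsto x$, is a submersion, this is a
manifold, and its $N$ projections to $\mathcal C(g)$ are open. Fix a finite atlas
of $M$. In a chart containing $x$, the $r$-jets at $x$ of $g$ and of the branches
of the functions $d_g(\cdot,y_i)$ define a point of $Y$, the \emph{jet} of the
tuple. Call the tuple \emph{good} if, in some chart of the atlas, its jet lies
outside $\mathcal B$.

\begin{lemma}[\textbf{Generic metrics have many good tuples}]\label{lem:generic}
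For $g$ in a residual set $\mathcal G$ of smooth metrics, the points that belong
to a cleave pair are dense in $M$, and the good tuples are dense in
$\mathcal C_N(g)$.
\end{lemma}

\begin{proof}
\step{Step 1: creating cleave pairs.}
Fix $x$. The metrics for which $x$ belongs to a cleave pair form an open set. To
see that it is dense, take any $g$ and a point $y$ farthest from $x$. At least
two minimizing geodesics $\gamma,\gamma'$ join them, since otherwise
$d_g(x,\cdot)$ would have a nonzero derivative at $y$. Choose a smooth
$\chi\ge0$ that vanishes exactly on $\gamma\cup\gamma'$ and equals the squared
distance to this set near the two midpoints.

For the metric $(1+\eps\chi)g$, the only minimizers from $x$ to $y$ are $\gamma$
and $\gamma'$. Along either one, the new index form is the old nonnegative one
plus a positive multiple of $\int\operatorname{Hess}\chi(Z,Z)\ge0$. A null vector
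$Z$ would be a normal $g$-Jacobi field vanishing near the midpoint, hence zero.
So $(x,y)$ is a cleave pair. Now intersect over a countable dense set of points
$x$.

\step{Step 2: prescribing the jet.}
Take a tuple in $\mathcal C_N(g)$ with distinct $y_i$, and a chart containing
$x$. We show that every $\hat z\in Y$ near its jet $z$ is the jet of the same
tuple for a metric $\hat g$, with $\hat g\to g$ in $C^\infty$ as $\hat z\to z$.
All cutoffs and neighborhoods below are independent of $\hat z$.

The $2N$ minimizers from the points $y_i$ to $x$ have distinct directions at $x$,
because the direction determines the cut point $y_i$. So they meet only at
endpoints. First change $g$ in a small ball about $x$, by a cutoff times a
polynomial, to a metric $g^0$ with the prescribed jet.

Let $\gamma:[0,\ell]\to M$ be one of the minimizers, with $\gamma(0)=y_i$ and
$\gamma(\ell)=x$. It is embedded and free of points conjugate to $y_i$. So the
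corresponding branch of $d_g(\cdot,y_i)$ extends to a smooth eikonal solution
$\rho=|\exp_{y_i}^{-1}(\cdot)|$ near $\gamma((0,\ell])$. On a hyperplane through
$x$ transverse to $\gamma$, add to $\rho$ the small polynomial that gives the
restriction of the prescribed jet. Solve the $g^0$-eikonal equation with these
Cauchy data by characteristics. The solution $\hat\rho$ exists near
$\gamma([\ell/4,\ell])$, has the prescribed jet at $x$, and tends to $\rho$ in
$C^\infty$ as $\hat z\to z$. Put
\[
\rho_\gamma=\rho+\chi(\rho)(\hat\rho-\rho),
\]
where now $\chi$ is a cutoff equal to $0$ below $\ell/3$ and to $1$ above
$\ell/2$. Choose bump functions $\psi_\gamma$ equal to $1$ near
$\gamma([\ell/3,\ell/2])$, with small disjoint supports that avoid the ball and
the other minimizers. Set
\[
\hat g=\Bigl(1+\sum_\gamma\psi_\gamma\,\bigl(|d\rho_\gamma|_g^2-1\bigr)\Bigr)g^0 .
\]
Near $\gamma((0,\ell])$ we have $|d\rho_\gamma|_{\hat g}=1$. Near $y_i$ we have
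$\hat g=g$ and $\rho_\gamma=d_g(\cdot,y_i)$. So the gradient lines of
$\rho_\gamma$ through points near $x$ are $\hat g$-geodesics from $y_i$, close to
$\gamma$, of length $\rho_\gamma$. Thus $\rho_\gamma$ is the corresponding branch
for $\hat g$. The two prescribed values at $x$ for each $i$ are equal, so
$(x,y_i)$ is still a cleave pair.

\step{Step 3: the Baire argument.}
Fix a chart, an index $j$, and a set $O$ from a countable base of $M^{N+1}$ whose
first projection lies in the chart. Let $\mathcal V$ be the set of metrics $g$ for
which some tuple of $\mathcal C_N(g)\cap O$ has its jet outside $\mathcal B_j$.
It is open, since cleave pairs persist after moving the $y_i$ slightly. Every $g$
with $\mathcal C_N(g)\cap O\ne\emptyset$ lies in its closure. Indeed, the $y_i$
can be made distinct by moving them in the hypersurface of cleave points of $x$,
and then Step~2 applies.

Discard the nowhere dense boundaries of these countably many sets $\mathcal V$.
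For each remaining metric, each chart and each $j$, the tuples with jet outside
$\mathcal B_j$ are open and dense in the part of $\mathcal C_N(g)$ over the chart.
Baire's theorem on $\mathcal C_N(g)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:riggen}]
Take $\mathcal G$ from Lemma~\ref{lem:generic}. Put
$\sigma=K_{g_1}-c(y)K_{g_2}$ and
$\mathcal C=\mathcal C(g_1)\cap\mathcal C(g_2)$.

\step{Step 1: the jumps agree.}
The kernel $K_{g_1}$ is not differentiable at any pair in $\mathcal C(g_1)$. If
such a pair lay outside $\Cut(g_2)$, Proposition~\ref{prop:sing} with $q=1$ would
make $\sigma$, and hence $K_{g_1}$, smooth there. So
$\mathcal C(g_1)\subset\Cut(g_2)$. The slices of $\mathcal C(g_1)$ are
hypersurfaces, so Fact~\ref{fact:cut} shows that $\mathcal C$ is dense in
$\mathcal C(g_1)$.

Near a pair in $\mathcal C$ write $d_{g_1}=\min(\rho,\rho')$ and
$d_{g_2}=\min(\tau,\tau')$. The hypersurface $\{\rho=\rho'\}$ is contained in
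$\{\tau=\tau'\}$, so they coincide locally. In particular $\mathcal C$ is open in
$\mathcal C(g_1)$. Label the branches so that $\rho-\rho'$ and $\tau-\tau'$ have
the same sign. By Proposition~\ref{prop:sing}, $\sigma$ is smooth there.
Comparing its expressions on the two sides, we get
\begin{equation}\label{eq:jump}
\kappa(\rho)-\kappa(\rho')=c(y)\bigl(\kappa(\tau)-\kappa(\tau')\bigr)
\quad\text{to infinite order along }\mathcal C .
\end{equation}

\step{Step 2: the incoming directions agree.}
At $(x,y)\in\mathcal C$, let $v,v'$ be the $g_1$-gradients of $\rho,\rho'$ in $x$,
and let $w,w'$ be the $g_2$-gradients of $\tau,\tau'$ in $x$. We claim that
\begin{equation}\label{eq:align}
|v|_{g_2}=|v'|_{g_2},\qquad v-v'=|v|_{g_2}(w-w')\qquad\text{on }\mathcal C .
\end{equation}

Remove from $\mathcal C$ the boundary of the closed set $\{w+w'=0\}$, leaving an
open dense set $\mathcal C^*$. At a pair in $\mathcal C^*$, the jet in $x$ of
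$(\tau,\tau')$ has type I or II. This is clear if $w+w'\ne0$. Otherwise
$d_x(\tau+\tau')$ vanishes along the hypersurface
$\{\tau(\cdot,y)=\tau'(\cdot,y)\}$ near $x$, so both functions equal a constant
$\ell$ on it. Then $\tau(\cdot,y)$ and $2\ell-\tau'(\cdot,y)$ solve the eikonal
equation with the same noncharacteristic Cauchy data, and so coincide.

Let $O\subset\mathcal C^*$ be open and nonempty. The tuples with all
$(x,y_i)\in O$ form a nonempty open subset of $\mathcal C_N(g_1)$, so one of them
is good. By \eqref{eq:jump} and Lemma~\ref{lem:jets}(b), some pair in $O$
satisfies $\{\RR v,\RR v'\}=\{\RR w,\RR w'\}$. The covector
$\eta=d_x(\rho-\rho')$ is a positive multiple of $d_x(\tau-\tau')$. Hence
$\eta(v)=-\eta(v')>0$ and $\eta(w)=-\eta(w')>0$. So $(w,w')$ equals $(av,av')$ or
$(-av',-av)$ for some $a>0$, and \eqref{eq:align} holds at this pair. By density
and continuity it holds on $\mathcal C$.

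\step{Step 3: the metrics are conformal.}
By Lemma~\ref{lem:generic}, for a dense set of $x\in M$ there is a good tuple
$(x,y_1,\dots,y_N)$ with all $(x,y_i)\in\mathcal C$. At such a point,
\eqref{eq:align} and Lemma~\ref{lem:jets}(a) show that $g_2$ annihilates all
$g_1$-traceless symmetric tensors, and so is a multiple of $g_1$. By continuity,
$g_2=\lambda^2g_1$ on $M$ for a smooth function $\lambda>0$.

\step{Step 4: the factors are constant.}
At $(x,y)\in\mathcal C$, the first-order part of \eqref{eq:jump}, in both
variables, is
\[
d(\tau-\tau')=\Lambda\,d(\rho-\rho'),\qquad
\Lambda=\frac{\kappa'(d_{g_1}(x,y))}{c(y)\,\kappa'(d_{g_2}(x,y))}.
\]
The branches at $(y,x)$ are the same functions with their arguments exchanged. So
$\Lambda$ is symmetric, and $c(x)=c(y)$. Lowering indices in \eqref{eq:align}
gives $d_x(\tau-\tau')=\lambda(x)\,d_x(\rho-\rho')$. Thus $\Lambda=\lambda(x)$,
and by symmetry $\lambda(x)=\lambda(y)$.

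For a tuple as in Step~3, the functions $\lambda$ and $c$ are therefore constant
on each hypersurface $\{x':(x',y_i)\in\mathcal C\}$. The normals $v_i-v_i'$ of
these hypersurfaces at $x$ are not all parallel, so $d\lambda(x)=dc(x)=0$. Such
points $x$ are dense and $M$ is connected, so $\lambda$ and $c$ are constant.
\end{proof}

\section{Proofs of the main theorems and of recovery}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:an}]
Let $f$ be as in Proposition~\ref{prop:probe}. For (i), apply that proposition
and Theorem~\ref{thm:rigan} with $U=M$. They give $g_1=g_2$ and $m_1=m_2$, hence
$p_1=p_2$.

For (ii), the ratio $c=dm_2/dm_1$ is analytic. The proposition shows that
$K_{g_1}-c(y)K_{g_2}$ is rapidly separable on $U\times M$ for some nonempty open
$U$. Exchange the variables and apply Theorem~\ref{thm:rigan} with the factor
$c(x)$. Again $g_1=g_2$ and $c=1$.
\end{proof}

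\begin{proof}[Proof of Theorem~\ref{thm:gen}]
By Proposition~\ref{prop:probe} and Theorem~\ref{thm:riggen}, $dm_2/dm_1$ is
constant and $g_2=\lambda^2g_1$ for a constant $\lambda>0$. Both measures have
mass one, so $m_1=m_2$. Equality of the degree functions now reads
\[
\int_M\bigl(\kappa(d_{g_1}(x,y))-\kappa(\lambda d_{g_1}(x,y))\bigr)\,dm_1(y)=0 .
\]
Since $\kappa$ is strictly decreasing on $[0,\infty)$, $\lambda=1$. Thus $g_1=g_2$
and $p_1=p_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
The operators are linear and annihilate constants. So we may replace the given
functions by $f_1,\dots,f_N$, with $N\le D-2$, such that $f_0=1,f_1,\dots,f_N$
are orthonormal in $L^2(m)$. For $\iota\in C(M,\RR^D)$ define
$F^\iota:\RR^D\to\RR^{N+1}$ by
\[
F_j^\iota(u)=\int_Mk\bigl(\|u-\iota(y)\|^2/t\bigr)f_j(y)\,dm(y),
\]
and put $\Phi(\iota)=F^\iota\circ\iota$. Then
$L^{\rm ext}_{\iota,m}f_j=f_j\Phi(\iota)_0-\Phi(\iota)_j$, so it suffices to study
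the fibers of $\Phi$. The map $\Phi:C(M,\RR^D)\to C(M,\RR^{N+1})$ is smooth. Its
derivative is multiplication by the matrix $A_\iota(x)=dF^\iota(\iota(x))$, plus
an integral operator with continuous kernel, which is compact. Let $\mathcal O$
be the open set of $\iota$ for which $A_\iota(x)$ is surjective for every $x$.

\step{Step 1: $\mathcal O$ is nonempty.}
Take a Morse function $\varphi$ on $M$ and put
$\psi=(f_1,\dots,f_N,\cos n\varphi,\sin n\varphi,0,\dots,0)$. Row $j$ of
$A_{\eps\psi}(x)$ is
\[
\frac{2\eps k'(0)}t\Bigl(\delta_{j0}\,\psi(x)-\int_M\psi f_j\,dm+O(\eps^2)\Bigr).
\]
The measure $\varphi_*m$ is absolutely continuous. By the Riemann--Lebesgue
lemma, as $n\to\infty$ the integral tends to $0$ for $j=0$, and to the $j$th
coordinate vector for $j\ge1$. The vector $\psi(x)$ is bounded and has distance
one from the span of the first $N$ coordinate vectors. So
$\eps\psi\in\mathcal O$ for large $n$ and small $\eps$.

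\step{Step 2: large fibers.}
On $\mathcal O$ the corank of $d\Phi$ is finite and upper semicontinuous. So it
takes its minimum value $c_0$ on a nonempty open set $\mathcal O'$. Since
$D\ge2d+1$, this set contains smooth embeddings. Let $\iota$ be any of them, and
write $A=A_\iota$.

The smooth maps $a:M\to\RR^D$ with $Aa=0$ form an infinite-dimensional space,
because $D>N+1$, and they are dense among the continuous ones. For a
finite-dimensional space $V$ of such maps, consider
\[
\tilde\Phi(a,b)=\Phi(\iota+a+A^{\mathsf T}b),\qquad a\in V,\quad
b\in C(M,\RR^{N+1}).
\]
Its derivative in $b$ at the origin is $AA^{\mathsf T}$ plus a compact operator.
So $\tilde\Phi$ is Fredholm of index $\dim V$ near the origin. By density, we can
choose $V$ so that $d\tilde\Phi(0)$ has corank $c_0$ and $\dim V>D(D+1)/2$.
Nearby, the corank is at most $c_0$ by semicontinuity and at least $c_0$ by
minimality. By the constant rank theorem, the fiber through the origin is locally
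a manifold of dimension $\dim V+c_0$. This exceeds the dimension of the group of
rigid motions. So the fiber contains points $(a,b)\to0$ for which
$\iota'=\iota+a+A^{\mathsf T}b$ is not a rigid motion of $\iota$.

\step{Step 3: regularity.}
For each $x$, the small vector $b(x)$ solves
\[
F^{\iota'}\bigl(\iota(x)+a(x)+A(x)^{\mathsf T}b(x)\bigr)=F^\iota(\iota(x)).
\]
The map $F^{\iota'}$ is smooth, and tends to $F^\iota$ locally in $C^\infty$ as
$(a,b)\to0$. With $F^{\iota'}$ held fixed, the derivative of the left side in
$b(x)$ is close to the invertible matrix $A(x)A(x)^{\mathsf T}$. By the implicit
function theorem, $b$ is smooth and tends to $0$ in $C^\infty$. So $\iota'$ is a
smooth embedding close to $\iota$.

If $M$, $k$ and $\iota$ are analytic, then so are $A$ and $F^{\iota'}$. We can then
choose $V$ to consist of analytic maps, by projecting polynomials in $\iota$ onto
$\ker A$. The same equation shows that $b$ is analytic.
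\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
The function $L_nf$ is an average of independent, identically distributed,
bounded elements of $L^2(\mu)$ with mean $L_{\theta_0}f$. By the strong law in a
separable Hilbert space and the triangle inequality, almost surely
\[
\|L_{\hat\theta_n}f-L_{\theta_0}f\|\le2\|L_nf-L_{\theta_0}f\|+\eps_n
\longrightarrow0 .
\]
The map $\theta\mapsto L_\theta f$ is continuous on $\Theta_0$. So every limit
point $\theta$ of $(\hat\theta_n)$ satisfies $L_\theta f=L_{\theta_0}f$, and
equals $\theta_0$ by Theorem~\ref{thm:an} or Theorem~\ref{thm:gen}. Compactness
of $\Theta_0$ gives convergence.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APSS} G.~S. Alberti, D.~Poletti, S.~Sanna and M.~Santacesaria,
\emph{Analytic inverse problems with finitely many random measurements},
arXiv:2608.14324.

\bibitem{Amsel} N.~Amsel, P.~Avi, T.~Chen, F.~Duman Keles, C.~Hegde, C.~Musco,
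C.~Musco and D.~Persson, \emph{Query efficient structured matrix learning},
arXiv:2507.19290.

\bibitem{AC} E.~Anderes and S.~Chatterjee, \emph{Consistent estimates of deformed
isotropic Gaussian random fields on the plane}, Ann. Statist. 37 (2009).

\bibitem{AG} P.~Angulo Ardoy and L.~Guijarro, \emph{Cut and singular loci up to
codimension 3}, Ann. Inst. Fourier 61 (2011); arXiv:0806.2229.

\bibitem{Bu} M.~A. Buchner, \emph{Stability of the cut locus in dimensions less
than or equal to 6}, Invent. Math. 43 (1977).

\bibitem{FILN} C.~Fefferman, S.~Ivanov, M.~Lassas and H.~Narayanan,
\emph{Reconstruction of a Riemannian manifold from noisy intrinsic distances},
arXiv:1905.07182.

\bibitem{GRSU} T.~Ghosh, A.~R\"uland, M.~Salo and G.~Uhlmann, \emph{Uniqueness and
reconstruction for the fractional Calder\'on problem with a single measurement},
J. Funct. Anal. 279 (2020).

\bibitem{HLO} T.~Helin, M.~Lassas and L.~Oksanen, \emph{Inverse problem for the
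wave equation with a white noise source}, Comm. Math. Phys. 332 (2014).

\bibitem{HK} B.~R. Hunt and V.~Yu. Kaloshin, \emph{Regularity of embeddings of
infinite-dimensional fractal sets into finite-dimensional spaces}, Nonlinearity
12 (1999).

\bibitem{Single} \emph{Inverse problems with a single random measurement},
preprint, arXiv:2612.13517.

\bibitem{Iv} S.~Ivanov, \emph{Distance difference representations of Riemannian
manifolds}, arXiv:1806.05257.

\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov, \emph{$\eps$-entropy and
$\eps$-capacity of sets in function spaces}, Uspekhi Mat. Nauk 14 (1959).

\bibitem{LS} M.~Lassas and T.~Saksala, \emph{Determination of a Riemannian
manifold from the distance difference functions}, arXiv:1510.06157.

\bibitem{Pal1} S.~Pal, \emph{Identifiability of the unnormalized graph Laplace
operators}, arXiv:2601.19589.

\bibitem{Pal2} S.~Pal, \emph{Identifiability and consistent recovery for the
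unnormalized graph Laplace operators}, arXiv:2610.17032.

\bibitem{Paw} W.~Paw{\l}ucki, \emph{Le th\'eor\`eme de Puiseux pour une
application sous-analytique}, Bull. Polish Acad. Sci. Math. 32 (1984).

\bibitem{PP} J.~V. Pereira and L.~Pirio, \emph{An Invitation to Web Geometry},
Springer, 2015.

\bibitem{Ta} M.~Tamm, \emph{Subanalytic sets in the calculus of variation}, Acta
Math. 146 (1981).

\bibitem{Va} G.~Valette, \emph{On subanalytic geometry}, arXiv:2507.23622.

\end{thebibliography}

\end{document}
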